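# Nested Dithered Quantization for Hierarchical Training: An Approximate One-Pass Rate Region for Every Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic gradients of different workers are noisy copies of one true gradient. Nested quantization exploits this when every worker talks directly to the server. We consider $P$ workers arranged in an arbitrary tree, each sending one message to its parent. No node knows the true gradient. The server holds a noisy copy of it, and must recover the workers' average with squared error at most $\varepsilon$ times the sampling variance bound.

We show that the rate of each link splits approximately into two parts: the rate needed if *every node knew the true gradient*, and a share of a flow that locates the true gradient for the server. For independent sub-Gaussian noise of known scale, in dimension at least polylogarithmic in $P/\varepsilon$, scalar nested quantizers achieve an explicit region of this form with $O(\log\log(4P/\varepsilon))$ extra bits per coordinate on each link. For Gaussian noise and $\varepsilon$ at most inverse polylogarithmic, no protocol does better, up to the same additive term and a polylogarithmic factor in $\varepsilon$. On trees of polylogarithmic depth, this converse holds for all $\varepsilon\le1$ without that factor.

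The relays in our scheme need not recover their partial averages. On some trees, protocols in which they do recover them need $\Omega(\log P)$ bits per coordinate on a link, although for fixed $\varepsilon$, $O(\log\log P)$ bits suffice on all links.

## 1 Introduction

Exchanging gradients is one of the main costs of training a model on many machines, and quantization is a standard remedy [2]. In large systems, gradients travel through chains and trees, and partial sums are quantized again at each hop [3]. Abdi and Fekri [1] pointed out that the workers' gradients are correlated, and used nested quantization to exploit this without communication between workers. They closed by suggesting an extension to hierarchies. This raises a basic question: *how much of the correlation can still be exploited when the side information is many hops away?*

Earlier work falls into two groups. The first treats correlated data over a single hop. For Gaussian data, side information at the decoder is as useful as side information at both ends [4], and nested lattices attain this limit [5]. The rate region for many encoders observing a common Gaussian signal, the CEO problem, is also known [6, 7]. Modulo quantizers with near-optimal guarantees for mean estimation are given in [8, 9].

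The second group treats several hops. Draper and Wornell [10] studied the CEO problem on trees, using codes that are decoded at each node. The tree protocol of [8] also decodes at each node. Cuff, Su and El Gamal [11] bounded the sum rate for two correlated Gaussian sources in cascade to within one bit, under a condition on the variances. For *independent* Gaussian sources on a tree, Yang, Grover and Kar [12] showed that distortion accumulates. Their sum-rate bounds meet as the distortion of the sum, which is $\varepsilon P$ in our notation, tends to zero.

A chain can also be viewed as a data stream. There, logarithmic memory lower bounds are known [13]. Wu, Wang and Deng [14] recently showed that modular counters with $O(M)$ states give squared error $O(M^{-2})$ from $O(M^2)$ scalar observations. To our knowledge, no approximate rate region was known for correlated gradients on general trees.

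**Our Contributions.** We give such a region, link by link, for one-pass protocols on any tree. Theorem 1 achieves it for sub-Gaussian noise in at least polylogarithmic dimension. Theorem 2 is a converse for Gaussian noise and arbitrary vector codes, with the gaps stated in the abstract. Together they yield an approximate Wyner–Ziv theorem for hierarchies (Corollary 3). Theorem 4 and Section 4 show that decoding at every hop, which is the direct extension of [1], can be far from optimal.

Several ingredients are borrowed. Adding residues without decoding goes back to Körner and Marton [15] and, for Gaussian sources, to [16]. The split into localization and refinement is used in [17], and randomly shifted rounding in [18]. The converse uses the orthogonal error decomposition of [12] and an entropy comparison of the type in [19]. The main new step is a way to enlarge the modulus inside the network without telling the relays the true gradient.

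### 1.1 Notations

The server is the root of the tree, and the other $P$ nodes are workers. *Link $v$* joins worker $v$ to its parent. The subtree $T_v$ consists of $v$ and its descendants, and $s_v=|T_v|$. The depth $K$ is the largest number of workers on a path to the server.

A set $A$ of workers, possibly empty, is an *upper set* if the parent of each member is in $A$ or is the server. Its boundary $\partial A$ consists of the workers outside $A$ whose parent is in $A$ or is the server.

We write $\log$ for $\log_2$ and $C$ for absolute constants. Throughout, $0<\varepsilon\le 1$ and
$$\lambda=\log(4P/\varepsilon).$$

## 2 Preliminaries

### 2.1 Dithered Quantization

Let $Q_\Delta(x)$ be the multiple of $\Delta$ nearest to $x$. We use the *half-dithered* quantizer $Q_\Delta(x+u)$ of [1], with $u$ uniform on $(-\Delta/2,\Delta/2)$. Given $x$, its error has mean zero and lies in an interval of length $\Delta$, so its variance is at most $\Delta^2/4$. The error vanishes when $x\in\Delta\mathbb Z$.

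### 2.2 Nested Quantization

Let $\Lambda$ be a multiple of $\Delta$. A nested quantizer sends the quantized value modulo $\Lambda$, using $\log(\Lambda/\Delta)$ bits. A receiver that holds a number at distance less than $\Lambda/2$ from the quantized value can recover it.

The message depends on the input only modulo $\Lambda$. A relay can therefore add residues with a common modulus and quantize their sum without recovering any of them.

## 3 Hierarchical Training Using Nested Quantization

Fix one iteration of training, and let $\theta=\nabla\mathcal L\in\mathbb R^n$ be the true gradient, which is arbitrary and unknown. Worker $v$ holds $g_v=\theta+\nu_v$, and the server holds $y=\theta+\nu_0$. The noise vectors are independent, and for every coordinate $i$ and real $t$,
$$\mathbb E e^{t\nu_{v,i}}\le e^{t^2\sigma^2/2},\qquad \mathbb E e^{t\nu_{0,i}}\le e^{t^2\sigma^2/(2m)}.$$
The integer $m\ge1$ measures the server's side information. For example, $y$ may be an average of $m$ gradients. *Gaussian noise* means $\nu_v\sim\mathcal N(0,\sigma^2I)$ and $\nu_0\sim\mathcal N(0,\sigma^2I/m)$. The tree, $\sigma$ and $m$ are known to all nodes.

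In a *protocol with rates* $b=(b_v)$, worker $v$ sends its parent one message $M_v$ taking at most $2^{nb_v}$ values. The message is a function of $g_v$, the children's messages and shared randomness. The server computes $\hat g$ from $y$, its children's messages and the shared randomness. The protocol has *excess* $\varepsilon$ if, for every $\theta$,
$$\mathbb E\|\hat g-\bar g\|^2\le \varepsilon\,\frac{n\sigma^2}{P},\qquad \bar g=\frac1P\sum_v g_v .$$
Then $\hat g$ estimates $\theta$ with squared error at most $(1+\sqrt\varepsilon)^2n\sigma^2/P$, nearly the unquantized bound.

### 3.1 Nested Quantization with Growing Moduli

If all nodes knew $\theta$, link $v$ would carry a centered sum of variance at most $s_v\sigma^2$. Describing it with distortion $d_v\sigma^2$ takes about $\frac12\log(s_v/d_v)$ bits. A few workers could also be left out, and a relay that adds nothing new could avoid rounding again. The following definition records these choices.

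**Definition (Plan).** Declare each worker *active* or *muted*, and choose numbers $d_v\in(0,s_v]$. Call $v$ *passive* if it is muted and $d_c\ge d_v$ for every child $c$ whose subtree contains an active worker. These choices form an *$\varepsilon$-plan* if:

- **P1.** At most $\varepsilon P/8$ workers are muted.
- **P2.** The sum of $d_v$ over all non-passive workers is at most $\varepsilon P$.
- **P3.** For each $w$, the sum of $d_v$ over the non-passive workers of $T_w$ is at most $s_w$.

The server must also learn where $\theta$ is. Together with an upper set $A$ it has the equivalent of $m+|A|$ gradients, and the missing information has to cross $\partial A$.

**Definition (Locating flow).** A vector $f\ge0$ is a *locating flow* if, for every upper set $A$,
$$\sum_{v\in\partial A}f_v\ \ge\ \frac12\log\frac{P}{m+|A|}. \tag{1}$$

Let $\mathcal R(\varepsilon)$ be the set of vectors $b$ for which some $\varepsilon$-plan and some locating flow satisfy
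$$b_v\ \ge\ \frac12\log\frac{s_v}{d_v}+f_v\qquad\text{for all }v. \tag{2}$$

**Theorem 1.** *Let the tree be arbitrary, $n\ge C\lambda^5$ and $b\in\mathcal R(\varepsilon)$. There is a protocol with rates $b_v+C\log\lambda$ that has excess $\varepsilon$ for all sub-Gaussian noise distributions as above.*

The difficulty is that residues can be added only under a common modulus. A modulus of order $\sigma\sqrt P$, as needed near the server, is too expensive near the leaves. But passing to a larger modulus seems to require knowing $\theta$.

We let the relay subtract an *offset* that makes its partial sum small. The offset depends only on the cell of $\theta$ in a randomly shifted grid, so the server can later add it back. The relay needs only $O(\log\lambda)$ bits of each offset. These bits come from groups of workers below it, each of which estimates $\theta$ on a small block of coordinates.

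**Algorithm 1: Hierarchical nested quantization** (details in Appendix A)

*Workers, in one upward pass:*

1. Connected groups estimate $\theta$ on their assigned blocks. Each produces either digits of $\theta$ for the server or residues of offsets for a relay.
2. Worker $v$ adds its children's values, and its own gradient if it is active. Where the modulus is about to grow, it subtracts the offset. It sends the nested quantization of the result.
3. The workers also accumulate a few high-precision sums across coordinates.

*Server:*

1. Locate $\theta$ from $y$ and the digits, and add the offsets back.
2. Use the high-precision sums to repair the coordinates that lie near a grid point.

### 3.2 Optimality of the Rates

**Theorem 2.** *Suppose that a protocol with rates $b$, on any tree and in any dimension, has excess $\varepsilon$ for Gaussian noise.*

*(a) If $4\lambda^4\varepsilon\le1$, then $(b_v+C\log\lambda)_v\in\mathcal R(4\lambda^4\varepsilon)$.*

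*(b) For every $\varepsilon\le1$, $(b_v+\frac12\log K+\frac32)_v\in\mathcal R(\varepsilon)$.*

For trees of depth polynomial in $\lambda$ and $n\ge C\lambda^5$, Theorems 1 and 2(b) thus determine the whole Gaussian rate region within $O(\log\lambda)$ bits on each link. For any tree, the proof of part (a) also gives the following comparison.

**Corollary 3.** *Let $n\ge C\lambda^5$ and $4\lambda^4\varepsilon\le1$. Suppose that rates $a$ allow excess $\varepsilon$ for Gaussian noise when every node is told $\theta$. Then, for every locating flow $f$, rates $a_v+f_v+C\log\lambda$ allow excess $4\lambda^4\varepsilon$ when no node is told $\theta$. If $m\ge P$, one may take $f=0$.*

Up to these losses, accurate side information at the server alone is as useful as exact knowledge of the true gradient everywhere.

### 3.3 Total Communication and the Cost of Decoding

Call a protocol *decoding* if each worker $v$ can estimate the average gradient over $T_v$ with mean squared error at most $n\sigma^2/s_v$, for every $\theta$. The estimate may use $g_v$, the messages received by $v$ and the shared randomness. This covers hop-by-hop schemes that reconstruct partial averages to within their sampling error.

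**Theorem 4.** *Let $B=\sum_v\frac12\log(s_v/\varepsilon)$.*

*(a) If $n\ge C\lambda^5$, excess $\varepsilon$ is achievable with $\sum_vb_v\le B+CP\log\lambda$.*

*(b) For Gaussian noise, every protocol with excess $\varepsilon$ has $\sum_vb_v\ge B-\frac12\varepsilon P\log(eK)$.*

*(c) If the protocol in (b) is decoding, the lower bound increases by $\sum_v\frac12\max\{0,\log(s_v/8)\}$. Moreover, the rates of the links entering each worker $v$ sum to at least $\frac12\log(s_v/8)$.*

## 4 Examples

In both examples the noise is Gaussian, $m=1$ and $n\ge C\lambda^5$.

**A chain.** Let $\varepsilon=1/\log P$ and $H_P=\sum_{r\le P}1/r$. For the worker at distance $r$ from the server, take $d_r=\varepsilon s_r/(rH_P)$ and $f_r=\frac12\log(P/r)$, and mute nobody. Conditions P1–P3 and (1) hold, and the right side of (2) is $\frac12\log(PH_P/\varepsilon)$.

So $\frac12\log P+O(\log\log P)$ bits suffice on every link. This leading term agrees with the state count of [14] for scalar estimation to within a constant factor. By Theorem 4, every protocol needs $\frac12\log P-O(1)$ bits on an average link, and every decoding protocol needs $\log P-O(1)$. Decoding asymptotically doubles the cost.

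**A forest of binary trees.** Attach $k$ complete binary trees of $2^k-1$ workers each to the server, and fix $\varepsilon$. Take $d_v=\varepsilon s_v/k$ and $f_v=1+\frac12\log k$, and mute nobody.

The depth is $k$, so P2 and P3 hold. An upper set either contains a whole tree, in which case $|A|\ge P/k$, or has at least $k$ boundary links. In both cases (1) holds. Hence $O(\log\log P)$ bits suffice on every link. By Theorem 4(c), a decoding protocol needs $(\frac14-o(1))\log P$ bits on some link, which is exponentially more.

## 5 Conclusion

We gave an approximate rate region for one-pass aggregation of correlated gradients on any tree. The cost of accumulating the sampling noise and the cost of locating the true gradient add, link by link, and scalar nested quantizers come close to this sum.

We have not shown that the $\log\lambda$ gap is necessary, and our constants are too large for direct use in practice. On deep trees with constant $\varepsilon$, the link-by-link converse still has the gap $\frac12\log K$. Protocols with feedback are not covered.

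## A Proof of Theorem 1

Scale so that $\sigma=1$. Let $q$ be the least prime above $C_0\lambda$, where $C_0$ is a large absolute constant. Then $q=O(\lambda)$, and we may assume $n\ge q^5$.

Fix a plan and a flow satisfying (2). Replace $f_v$ by $\min\{f_v,\log P\}$, which preserves (1). Let $\Delta_v$ be the largest integer power of two with $\Delta_v^2\le\max\{d_v,\varepsilon\}/16$.

All rates below are $O(q)$. Padding with zero coordinates to a multiple of $q^4$ therefore costs $O(1)$ bits per coordinate. We treat each group of $q^4$ coordinates separately, so assume $n=q^4$. Divide the coordinates into $q^2$ *blocks* of size $q^2$.

We analyze the scheme on the event that, in every coordinate,
$$|y_i-\theta_i|\le \frac q{\sqrt m},\qquad \Big|\sum_{u\in U}\nu_{u,i}\Big|\le q\sqrt{|U|}. \tag{3}$$
Here $U$ ranges over single workers, the pieces used below, and the sets of active workers in subtrees. Step 7 accounts for the failure of (3).

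**Step 1: Precise sums and probes.** Workers can accumulate a sum of at most $Pq^2$ gradient entries as follows. They round each entry to a multiple of $\gamma=\varepsilon/(Pq^2)$ and add the resulting integers modulo $\lceil7Pq^3/\gamma\rceil$.

By (3), the receiver's own vector predicts the sum to within $3Pq^3$, so the receiver recovers the rounded sum. Its error is at most $\varepsilon/2$. Such a *precise sum* costs $O(q)$ bits on each link that it uses.

A *$k$-piece* is a set of between $k$ and $2k$ workers, with a *head* outside the set, such that the parent of each member is a member or the head. The head may be the server. For every integer $k\ge1$ there is a family of disjoint $k$-pieces with the following property:

$(\ast)$ For each node $v$, including the server, fewer than $k$ proper descendants of $v$ lie outside the pieces headed at or below $v$.

To construct it, work upward from the leaves. Each child $c$ of $v$ passes up a bundle consisting of $c$ and its unassigned descendants, of size at most $k$. Node $v$ collects whole bundles and closes a piece whenever it has at least $k$ workers. Fewer than $k$ remain.

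A piece can *probe* one block by sending its head a precise sum for each coordinate of that block. By (3), the head then knows those coordinates of $\theta$ to within $2q/\sqrt k$. We use $O(q)$ families, and each worker lies in at most one piece of each. All probes together cost $O(q\cdot q^2\cdot q)$ bits per link, or $O(1)$ per coordinate.

**Step 2: Locating $\theta$ at the server.** Put
$$\rho_j=q^{1-j}/\sqrt m,\qquad k_j=4mq^{2j+2}.$$
Let $J$ be the largest $j\ge1$ with $3q^2k_j\le P$, or $0$ if there is none. The server starts with $y$, whose error in each coordinate is at most $\rho_0$.

For each stage $j=1,\dots,J$, we select $q^2$ of the $k_j$-pieces, one for each block. Their probes have error at most $\rho_j/q$. Each head quantizes its estimates with step $2\rho_j(1-1/q)$ and sends the indices modulo $q+3$ to the server as one *packet*.

A quantized value is within $\rho_j$ of $\theta_i$, and hence within $(q+1)\rho_j$ of the server's previous estimate. Half the modulus is $(q+2-3/q)\rho_j$, which is larger. So the server recovers the quantized value and takes it as its new estimate. Since $P<3q^2k_{J+1}$, the final estimate $\hat\theta$ satisfies
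$$\|\hat\theta-\theta\|_\infty\le\rho_J\le q^5/\sqrt P. \tag{4}$$

We claim that the pieces can be selected so that at most $c_v=\lceil q^2(f_v/\log q+2)\rceil$ packets cross link $v$. Form a network with the server as sink and with these arcs:

- from a source to each stage $j$, with capacity $q^2$;
- from stage $j$ to the head of each $k_j$-piece, with capacity one per piece;
- from each worker $v$ to its parent, with capacity $c_v$.

An integral flow of value $Jq^2$ gives the required selection. So it suffices to show that every cut has at least this capacity.

Given a cut, let $A$ be the set of workers whose entire path to the server is on the sink side. This is an upper set, and all links of $\partial A$ are cut. Let $N_j$ count the $k_j$-pieces headed in $A$ or at the server. The capacity of the cut is at least
$$\sum_{j=1}^J\min\{q^2,N_j\}+\sum_{v\in\partial A}c_v .$$
Every piece that meets $A$ is counted in $N_j$. By $(\ast)$, $N_j\ge(|A|-k_j)/(2k_j)$, so $N_j\ge q^2$ whenever $|A|\ge3q^2k_j$.

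Let $J'$ be the number of stages for which $|A|<3q^2k_j$. If $J'=0$ we are done. Otherwise $|A|<P$, so $\partial A\neq\emptyset$. Also $m+|A|\le4q^2k_{J-J'+1}$ and $P\ge3q^2k_J$, which give
$$\frac P{m+|A|}\ge\frac34q^{2(J'-1)}\ge q^{2(J'-2)}.$$
By (1), $\sum_{\partial A}f_v\ge(J'-2)\log q$, so $\sum_{\partial A}c_v\ge J'q^2$. This proves the claim.

Since $f_v\le q$, the packets cost at most $(f_v/\log q+3)\log(q+3)=f_v+O(\log q)$ bits per coordinate on link $v$.

**Step 3: Grids and offsets.** The *rank* of $v$ is $\ell(v)=\lfloor\log_4s_v\rfloor$. Call $v$ a *leader* if its parent is the server or has larger rank. Leaders of equal rank have disjoint subtrees.

For each coordinate, draw an independent shared shift $\xi$ uniformly from $[0,q^9)$. We omit the coordinate index. For $0\le\ell\le\log_4P$, let
$$\Gamma_\ell=\xi+q^92^{-\ell}\mathbb Z,$$
and let $r_\ell(z)$ be the largest point of $\Gamma_\ell$ not exceeding $z$. The grids are nested, so $r_\ell(z)$ determines $r_{\ell'}(z)$ for $\ell'\le\ell$.

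Let $s'_v$ be the number of active workers in $T_v$. Define offsets from the leaves upward. If $v$ is not a leader, put $o_v(z)=0$. If $v$ is a leader of rank $\ell$, put
$$o_v(z)=Q_{2^\ell}\Big(s'_v\,r_\ell(z)-\sum_{w\in T_v\setminus\{v\}}o_w(z)\Big).$$
By induction, $o_v(z)$ depends on $z$ only through $r_{\ell(v)}(z)$, and it vanishes if $s'_v=0$. For a leader of rank $\ell$, since $s'_v<4^{\ell+1}$,
$$\Big|s'_vz-\sum_{w\in T_v}o_w(z)\Big|\le(4q^9+1)2^\ell. \tag{5}$$

Call a coordinate *safe* if, for every $\ell$, the distance from $\hat\theta$ to $\Gamma_\ell$ exceeds $2q^52^{-\ell}$. The server knows which coordinates are safe. Step 2 does not use the shifts. So, given the gradients and $y$, coordinates are unsafe independently, each with probability at most $4(1+\log_4P)/q^4\le q^{-3}$.

In a safe coordinate, (4) shows that every $z$ with $|z-\theta|\le q^52^{-\ell}$ lies in the same cell of $\Gamma_\ell$ as $\hat\theta$ and $\theta$. For such $z$ and every $v$ of rank $\ell$,
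$$o_v(z)=o_v(\theta)=o_v(\hat\theta). \tag{6}$$

**Step 4: Delivering the offsets.** A leader $v$ of rank $\ell$ will need only the integer $2^{-\ell}o_v(\theta)$ modulo $q^{10}$. If $2^\ell\le q^4$, it computes this from its own gradient. The result is correct in safe coordinates by (3) and (6).

Otherwise, let $k=\lfloor4^\ell/(4q^2)\rfloor\ge4^\ell/(8q^2)$. By $(\ast)$, at least $(s_v-k)/(2k)\ge q^2$ of the $k$-pieces are headed in $T_v$. Assign one to each block. Each probe has error at most $2q/\sqrt k\le q^52^{-\ell}$. Its head evaluates $2^{-\ell}o_v$ at the estimates and sends the $q^2$ residues up to $v$. By (6), they are correct in safe coordinates.

Such a list of residues crosses link $u$ only if its piece lies in $T_u$ and $\ell\ge\ell(u)$. The number of lists on link $u$ is therefore at most
$$\sum_{\ell\ge\ell(u)}8q^2s_u4^{-\ell}=O(q^2).$$
They cost $O(\log q)$ bits per coordinate.

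**Step 5: The main sum.** In each coordinate, define an ideal process with independent dithers $u_v$:
$$x_v=Q_{\Delta_v}(t_v+u_v),\qquad t_v=g_v\mathbf 1\{v\text{ active}\}+\sum_{c\text{ child of }v}x_c-o_v(\theta).$$
Put $\zeta_v=x_v-t_v$. Note that $\Delta_v$ divides $2^{\ell(v)}$, and that $x_v=0$ when $s'_v=0$. If $v$ is passive, every term of $t_v$ lies in $\Delta_v\mathbb Z$, so $\zeta_v=0$.

Given the gradients, $y$ and the shifts, the $\zeta_v$ are martingale differences in any order that lists children before parents. Different coordinates are conditionally independent. By P2, the total error $E=\sum_v\zeta_v$ has conditional mean zero and variance at most $\varepsilon P/32$. By P3 and the Azuma–Hoeffding inequality, each bound
$$\Big|\sum_{w\in T_v}\zeta_w\Big|\le q\sqrt{s_v} \tag{7}$$
fails with probability at most $2e^{-q^2/2}$.

Let $\Lambda_\ell=q^{10}2^\ell$. Summing the recursion over $T_v$ and using (3), (5) and (7), every leader of rank $\ell$ satisfies
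$$|x_v|\le(4q^9+4q+1)2^\ell<\Lambda_\ell/2. \tag{8}$$

In the actual protocol, worker $v$ runs the recursion modulo $\Lambda_{\ell(v)}$ and sends the residue. A child that is not a leader uses the same modulus, so its residue suffices. For a child that is a leader, the parent takes the representative nearest to zero, which equals $x_c$ by (8). Step 4 supplies the offset modulo $\Lambda_{\ell(v)}$.

By induction, the protocol agrees with the ideal process in every safe coordinate. Its cost per coordinate on link $v$ is
$$\log\frac{\Lambda_{\ell(v)}}{\Delta_v}\le\frac12\log\frac{s_v}{d_v}+10\log q+3 .$$

The server's children are leaders, so the server recovers their values. It adds them and then adds $\sum_wo_w(\hat\theta)$. Let $G$ be the sum of the active gradients. In each safe coordinate $i$, the result is $\hat G_i=G_i+E_i$.

**Step 6: Unsafe coordinates.** Identify the coordinates with $(\mathbb Z/q^2\mathbb Z)^2$. Consider the $q^3$ lines $\{(j,aj+c):j\in\mathbb Z/q^2\mathbb Z\}$ with slopes $a\in\{0,\dots,q-1\}$. Since $q$ is prime, two lines with different slopes meet in exactly one point.

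For each line, the workers send the server a precise sum of $G$ over that line. This costs $O(1)$ bits per coordinate. For an unsafe coordinate $i$, the server takes the first line through $i$ whose other points are all safe. It obtains $\hat G_i$ by subtracting their estimates from the line's sum. If there is no such line, it sets $\hat G_i=0$.

Each of the $q$ lines through $i$ contains another unsafe point with probability at most $1/q$, independently given the gradients and $y$. A suitable line therefore exists except with probability $q^{-q}$.

**Step 7: The error.** Let $P'\ge7P/8$ be the number of active workers. The server outputs $\hat G_i/P'$, clipped to $[y_i-2q,y_i+2q]$.

Let $\mathcal E$ be the event that (3) and (7) hold and that all required lines exist. For large $C_0$, a union bound gives
$$\Pr(\mathcal E^c)\le O(Pq^5)e^{-q^2/2}+q^{4-q}\le2^{-q}.$$
The safe set and the chosen lines do not depend on the dithers. Hence
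$$\mathbb E\big[(\hat G_i-G_i)^2\mathbf 1_{\mathcal E}\big]\le\frac{\varepsilon P}{32}+q^{-3}\Big(\frac{\varepsilon^2}4+q^2\frac{\varepsilon P}{32}\Big)\le\frac{\varepsilon P}{16}.$$

On $\mathcal E$, the clipping interval contains $G_i/P'$, so clipping does not increase the error. In all cases $|\hat g_i-G_i/P'|\le2q+|y_i-G_i/P'|$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $O(q^22^{-q/2})\le\varepsilon/(8P)$ to $\mathbb E(\hat g_i-G_i/P')^2$.

Finally, P1 gives $\mathbb E(G_i/P'-\bar g_i)^2\le1/P'-1/P\le\varepsilon/(7P)$. Thus
$$\mathbb E(\hat g_i-\bar g_i)^2\le2\Big(\frac4{49}+\frac18+\frac17\Big)\frac\varepsilon P<\frac\varepsilon P .$$

All data move toward the server, so the steps combine into one message per link. Its rate is at most $\frac12\log(s_v/d_v)+f_v+O(\log q)$. ∎

## B Proofs of Theorem 2 and Corollary 3

Let $\sigma=1$ and draw $\theta\sim\mathcal N(0,I)$. Let $R$ denote the shared randomness, and put $\omega=(\theta,R)$. In bits, define
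$$\varphi_v=\tfrac1nI(\theta;M_v\mid R),\qquad\alpha_v=\tfrac1nH(M_v\mid\omega).$$
Then $b_v\ge\varphi_v+\alpha_v$. We obtain a locating flow from $\varphi$ and a plan from $\alpha$.

**The flow.** Let $A$ be an upper set and $\Xi=(R,y,(g_v)_{v\in A})$. Given $\Xi$, the vector $\theta$ is Gaussian with covariance $I/(1+m+|A|)$. The output $\hat g$ is a function of $\Xi$ and $M_{\partial A}=(M_v)_{v\in\partial A}$, and $\mathbb E\|\hat g-\theta\|^2\le4n/P$. The Gaussian maximum-entropy bound gives
$$\tfrac1nI(\theta;M_{\partial A}\mid\Xi)\ge\frac12\log\frac P{8(m+|A|)}.$$

Given $\omega$, these messages are independent of one another and of $\Xi$. Therefore
$$I(\theta;M_{\partial A}\mid\Xi)\le\sum_{v\in\partial A}\big[H(M_v\mid R)-H(M_v\mid\omega)\big]=n\sum_{v\in\partial A}\varphi_v. \tag{9}$$
If $\partial A$ is empty, then $|A|=P$ and (1) is trivial. So $f_v=\varphi_v+\frac32$ is a locating flow.

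**Orthogonal errors.** Put
$$S_v=\sum_{u\in T_v}\nu_u,\qquad Y_v=\mathbb E[S_v\mid M_v,\omega],\qquad W_v=\nu_v+\sum_{c\text{ child of }v}Y_c .$$
The vector $W_v$ is the conditional mean of $S_v$ given $\omega$, $\nu_v$ and the children's messages. Hence $Y_v=\mathbb E[W_v\mid M_v,\omega]$.

It follows that $W_v-Y_v$ has mean zero given $M_v$, $\omega$ and all noise outside $T_v$. These data determine $W_w$ and $Y_w$ for every $w\notin T_v$. So the errors $W_v-Y_v$ are pairwise orthogonal.

Let $\delta_v=\frac1n\mathbb E\|W_v-Y_v\|^2$ and $\delta(U)=\sum_{u\in U}\delta_u$. Telescoping gives
$$\delta(T_v)=\tfrac1n\mathbb E\|S_v-Y_v\|^2\le s_v,\qquad\sum_v\delta_v\le\varepsilon P. \tag{10}$$
For the last inequality, the sum of $Y_c$ over the server's children is the best estimate of $\sum_v\nu_v$ from $\omega$ and the server's data. It is therefore at least as good as $P(\hat g-\theta)$.

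**Proof of part (b).** The Gaussian rate-distortion bound gives $\alpha_v\ge\frac12\log(s_v/\delta(T_v))$. Mute nobody and take $d_v=\delta(T_v)/K$. Each worker lies in at most $K$ subtrees, so (10) gives P2 and P3. Since $\frac12\log(s_v/d_v)\le\alpha_v+\frac12\log K$, part (b) follows. ∎

Part (a) needs an entropy comparison. We write $h$ for differential entropy in nats.

**Lemma 5.** *Let $U,V$ be square-integrable random vectors with $\mathbb E\|V-U\|^2\le n\delta$. Let $Z\sim\mathcal N(0,tI)$ be independent of $(U,V,\omega)$. Then*
$$\tfrac1n\big[h(V+Z\mid\omega)-h(U+Z\mid\omega)\big]\le\sqrt{\delta/t}+\delta/(2t).$$
*The square-root term can be omitted if $\mathbb E[V\mid U,\omega]=U$.*

*Proof.* Let $e^{-\psi}$ be the conditional density of $U+Z$ given $\omega$. The function $\|x\|^2/(2t)-\psi(x)$ is the logarithm of a Laplace transform, so it is convex. Thus
$$\psi(V+Z)\le\psi(U+Z)+\langle\nabla\psi(U+Z),V-U\rangle+\|V-U\|^2/(2t).$$
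Take expectations and use $h(V+Z\mid\omega)\le\mathbb E\psi(V+Z)$. The vector $\nabla\psi(U+Z)=\mathbb E[Z\mid U+Z,\omega]/t$ has second moment at most $n/t$, so Cauchy–Schwarz bounds the linear term. Under the extra hypothesis, that term has mean zero. ∎

**Proof of part (a): constructing the plan.** Let $\mathcal T=\{\varepsilon4^j:j\ge0\}\cap(0,P]$, so that $|\mathcal T|\le\lambda/2$. For each $t\in\mathcal T$, define sets $B_v^t$ from the leaves upward. Let $U=\{v\}\cup\bigcup_cB_c^t$, where $c$ ranges over the children of $v$.

- If $\delta(U)>t$, call $v$ *$t$-marked* and put $B^t_v=\emptyset$.
- Otherwise put $B_v^t=U$.

The sets $U$ of distinct marked workers are disjoint. So $T_w$ contains at most $\delta(T_w)/t$ marked workers, and the whole tree contains at most $\varepsilon P/t$.

Call $v$ *$t$-thin* if $|B^t_v|<\min\{\lambda^3t,s_v\}$. In that case $T_v$ contains a marked worker, so $t<\delta(T_v)\le s_v$. Let $\tau_v$ be the largest $t$ for which $v$ is $t$-thin, or $\varepsilon$ if there is none. Put $d_v=\tau_v/\lambda$. For every $t$ and every $t$-thin $v$, mute all workers of $B_v^t$.

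For fixed $t$, any two sets $B^t_v$ are nested or disjoint. Consider the maximal nonempty ones among those with $v$ thin. Each contains the parent of a marked worker, so there are at most $\varepsilon P/t$ of them. Each has fewer than $\lambda^3t$ members. Summing over $t$, at most $\lambda^4\varepsilon P/2$ workers are muted. This is P1 for excess $4\lambda^4\varepsilon$.

Suppose that $v$ is $t$-thin but not $t$-marked, where $t=\tau_v$. Then $v\in B_v^t$ is muted, and each child $c$ has $B_c^t\subseteq B_v^t$. Either $B_c^t=T_c$, so that $T_c$ is entirely muted, or $c$ is $t$-thin and $\tau_c\ge\tau_v$. Thus $v$ is passive.

A non-passive worker is therefore $\tau_v$-marked or has $\tau_v=\varepsilon$. Consequently,
$$\sum_{v\in T_w\text{ non-passive}}\tau_v\le|\mathcal T|\,\delta(T_w)+\varepsilon s_w\le\lambda s_w .$$
The same sum over the whole tree is at most $\lambda\varepsilon P$. Dividing by $\lambda$ gives P2 and P3.

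**Proof of part (a): the rates.** It remains to prove
$$\alpha_v\ge\tfrac12\log(s_v/\tau_v)-C\log\lambda. \tag{11}$$
This is trivial unless $4\tau_v\le s_v/\lambda^3$, so assume that inequality. Let $Z$ be an independent standard Gaussian vector, and put $F(z)=\frac1nh(Y_v+\sqrt zZ\mid\omega)$.

Take $t\in\mathcal T$ with $4\tau_v\le t\le s_v/\lambda^3$. Worker $v$ is not $t$-thin, so the set $U=B^t_v$ satisfies $|U|\ge\lambda^3t$ and $\delta(U)\le t$. Define
$$V=Y_v+\sum_{u\in U}(W_u-Y_u)=\sum_{u\in U}\nu_u+\sum_{c}Y_c,$$
where $c$ ranges over the workers outside $U$ whose parent is in $U$. By orthogonality, $\mathbb E\|V-Y_v\|^2\le nt$.

Given $\omega$, the two sums on the right are independent, and the first is Gaussian with covariance $|U|I$. Adding more Gaussian noise cannot increase the information about the second sum. For $z=\lambda^2t$, this gives
$$\tfrac1n\big[h(V+\sqrt{4z}Z\mid\omega)-h(V+\sqrt zZ\mid\omega)\big]\le\frac12\ln\frac{|U|+4z}{|U|+z}\le\frac3{2\lambda}.$$
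Apply Lemma 5 to compare $V$ with $Y_v$ at the noise levels $z$ and $4z$. We obtain
$$F(4\lambda^2t)\le F(\lambda^2t)+4/\lambda .$$

Let $t_*>s_v/(4\lambda^3)$ be the largest such $t$. Summing over at most $\lambda/2$ scales gives $F(4\lambda^2t_*)\le F(4\lambda^2\tau_v)+2$. On the other hand, for every $z>0$,
$$0\le F(z)-\tfrac12\ln(2\pi ez)\le\alpha_v\ln2,$$
because the middle expression is $\frac1nI(M_v;Y_v+\sqrt zZ\mid\omega)$ in nats. Hence $\alpha_v\ln2\ge\frac12\ln(t_*/\tau_v)-2$, which proves (11). Together with the flow constructed above, this proves part (a). ∎

**Proof of Corollary 3.** The construction of the plan and the proof of (11) condition on $\theta$ throughout. They remain valid if every node is told $\theta$, and then $\alpha_v\le a_v$. So there is a $4\lambda^4\varepsilon$-plan with $\frac12\log(s_v/d_v)\le a_v+C\log\lambda$. Apply Theorem 1 to this plan and the given flow. ∎

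## C Proof of Theorem 4

**(a)** Mute nobody and take $d_v=\varepsilon$. Number the workers $1,\dots,P$ so that parents precede children, and let $j(u)$ be the number of $u$. Put
$$f_v=\sum_{u\in T_v}\tfrac12\log\big(1+1/j(u)\big).$$
For an upper set $A$, the sum of $f_v$ over $\partial A$ has one term for each $u\notin A$. It is therefore at least
$$\sum_{j=|A|+1}^P\tfrac12\log(1+1/j)=\tfrac12\log\frac{P+1}{|A|+1},$$
which gives (1). The term of $u$ appears on at most $j(u)$ links, so $\sum_vf_v\le P$. Theorem 1 completes the proof.

**(b)** Use the notation of Appendix B and fix $v$. Let $N_j$ be the set of descendants of $v$ at distance $j$, with $N_0=\{v\}$. For $j\ge1$, put
$$U_j=\sum_{u\in N_j}Y_u,\qquad V_j=\sum_{u\in N_j}W_u,\qquad Z_j=\sum_{i<j}\sum_{u\in N_i}\nu_u .$$
Then $U_1+Z_1=W_v$ and $V_j+Z_j=U_{j+1}+Z_{j+1}$, and this sequence ends at $S_v$.

When $N_j\ne\emptyset$, the vector $Z_j$ is Gaussian with variance at least $j$ per coordinate and is independent of $(U_j,V_j,\omega)$. Also $\mathbb E[V_j\mid U_j,\omega]=U_j$. The second form of Lemma 5 gives
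$$\tfrac1nh(W_v\mid\omega)\ge\tfrac12\ln(2\pi es_v)-\sum_{j\ge1}\frac{\delta(N_j)}{2j}.$$
Moreover, in nats,
$$\alpha_v\ln2\ge\tfrac1nI(W_v;M_v\mid\omega)\ge\tfrac1nh(W_v\mid\omega)-\tfrac12\ln(2\pi e\delta_v).$$

Now sum over $v$. In the correction terms, each $\delta_u$ has total coefficient at most $\frac12\sum_{j<K}1/j\le\frac12\ln(eK)$. By (10) and concavity, $\sum_v\ln\delta_v\le P\ln\varepsilon$. Therefore
$$\sum_v\alpha_v\ge B-\tfrac12\varepsilon P\log(eK). \tag{12}$$
Since $b_v\ge\alpha_v$, part (b) follows.

**(c)** In a decoding protocol, worker $v$ can estimate $\theta$ with mean squared error at most $4n/s_v$. Given only $\Xi=(R,g_v)$, the vector $\theta$ is Gaussian with covariance $I/2$. The argument leading to (9), applied to the children of $v$, yields
$$\sum_{c\text{ child of }v}\varphi_c\ge\tfrac12\max\{0,\log(s_v/8)\}.$$
Since $b_c\ge\varphi_c$, this proves the bound on the incoming links. Summing over $v$ and using $b_v\ge\varphi_v+\alpha_v$ with (12) proves the bound on the total. ∎
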